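\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cE}{{\mathcal E}}

\title{A short proof of conditional validity for prediction-powered inference
in spatially dependent finite populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Calibrated prediction-powered inference estimates census regression coefficients
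from a map of predictions and a small nonuniform sample of labels.
\citet{shirota} gave spectral conditions under which its Wald regions have
asymptotically nominal coverage conditional on a spatially dependent population,
even when the labels also select the correction. We give a shorter proof of the
whole theorem, including its displacement and remainder bounds. The fitted
weights depend only on which units are labelled, so they are independent of the
error field, and the directional covariance bound applies to them directly.
One scaled Sobolev norm controls the weights, the fitted residuals and the
covariance estimator. Every candidate then reduces to the same Bernoulli sum, and
one central limit argument covers both tail assumptions. Coverage is obtained
without a second-order expansion or candidate-specific limit theory.
\end{abstract}
\noindent\textit{Keywords:} prediction-powered inference; finite population;
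calibration weights; Sobolev norm; conditional coverage.

\section{Introduction}
A map can supply a predicted outcome at every site of a region, while accurate
measurements are affordable at only a few. Regressing the predictions on site
covariates generally misses the coefficients that a complete census would give.
Prediction-powered inference (PPI) uses the measured sites to estimate the
difference \citep{ppi}. The task is harder when sites are labelled with unequal,
unknown probabilities and the map errors are spatially dependent.

The corrections considered here descend from survey calibration \citep{deville}
and its penalized, augmented form \citep{gao}. They can be written either as
regressions or as weighted sums of outcomes \citep{bruns}. For independent
observations, \citet{hmz} and \citet{aml} analyse such sums by conditioning on
the design and comparing the fitted weights with a Riesz representer. The
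principle that the bias of a series estimator of a linear functional is a product
of two approximation errors goes back to \citet{newey94}.

\citet[Theorem~1]{shirota} established coverage with the entire realised
population held fixed. His proof expands each candidate estimator around its
population fit. It develops a sampling theory for that expansion under each of
two tail assumptions, and then shows that the candidates' influence vectors and
covariances merge. We know of no other proof, and ask how much of this
construction the conclusion needs.

Our argument centres on the fitted weight $\wh q_+$ for one coefficient. Let $g$
be the coefficient loading divided by the acquisition intensity $\lambda$, let $z$
be the prediction error with its low frequencies removed, and let $\eps$ be the
vector of centred, rescaled inclusion indicators. With
$\ip{u}{w}=N^{-1}\sum_iu_iw_i$, the estimation error is exactly
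\[
 \ip{\eps}{gz}+\ip{\wh q_+-g}{\lambda z}+\ip{\wh q_+-g}{\eps z}.
\]
The first term is a Horvitz--Thompson error shared by all candidates. The second
is small because $\wh q_+$ is independent of $z$. The third is small by
Cauchy--Schwarz in a suitable norm.

The proof makes three simplifications. First, this decomposition replaces the
second-order expansion as the route to coverage. Second, a single norm gives both
the mean-square and the uniform bounds on the weights. Third, each tail assumption
implies one Lyapunov condition on $z$, so the limit theory is done once.

Several ingredients are borrowed. Penalty-scaled Sobolev norms are standard for
smoothing splines \citep{eggermont,shang}, as are second-moment bounds on Gram
matrices in series regression \citep{newey97}. The smoother representation of the
population weights and the directional bound for a fixed direction come from
\citet{shirota}. We prove all of these in the form needed. Beyond elementary
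inequalities, we quote only Lyapunov's central limit theorem and the moment
inequality of \citet{vbe}.

\section{The regression target and calibrated correction}
This section recalls the setting and the procedure of \citet{shirota}. Products
and quotients of vectors in $\mathbb R^N$ are taken entry by entry, $D_u$ is the
diagonal matrix with diagonal $u$, and $\norm u_N^2=\ip uu$. An unsubscripted norm
is Euclidean. Constants $C$ do not depend on $N$ or on the candidate.

\subsection{Finite population and label acquisition}
Units $i=1,\dots,N$ have known regressors $x_i\in\mathbb R^p$, with $p$ fixed,
known predictions $f_i$, and responses $Y_i=f_i+\Delta_i$. Put
\[
 J=N^{-1}\sum_ix_ix_i^T,\qquad \ell_i=J^{-1}x_i,\qquad
 \beta_U=N^{-1}\sum_i\ell_iY_i,\qquad \beta_f=N^{-1}\sum_i\ell_if_i .
\]
The target is $\beta_U$. The observed frame is treated as nonrandom, the error
field $\Delta$ has law $P_\xi$, and $\mathcal U_N=\sigma(\Delta)$. Given
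$\mathcal U_N$, the label indicators $R_i$ are independent Bernoulli variables
with means
\[
 \pi_i=(n/N)\lambda_i,\qquad N^{-1}\sum_i\lambda_i=1,\qquad
 0<\lambda_-\le\lambda_i\le\lambda_+<\infty .
\]
The intensities $\lambda_i$ are nonrandom, so $R=(R_i)$ and $\Delta$ are
independent. We write $P_p$ and $\E_p$ for probability and expectation given
$\mathcal U_N$. The symbols $\E$, $O_p$ and $o_p$ refer to the joint law of the
field and the labels.

\subsection{One-step correction and Wald region}
A candidate is a nonrandom dictionary $B\in\mathbb R^{N\times K}$, with rows
$b_i^T$ and $B^TB/N=I$, together with a nonrandom penalty $\Lambda\succeq0$. With
$C_B=N^{-1}\sum_ib_i\ell_i^T$ and $\wh\lambda=(N/n)R$, define
\begin{equation}\label{eq:fit}
\begin{aligned}
 \wh M&=N^{-1}B^TD_{\wh\lambda}B+\Lambda, &
 \wh\alpha&=\wh M^{-1}N^{-1}B^TD_{\wh\lambda}\Delta,\\
 \wh q_i&=C_B^T\wh M^{-1}b_i, &
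 \wh q_{+,i}&=C_B^T(\wh M^{-1}+\wh M^{-1}\Lambda\wh M^{-1})b_i,\\
 \wh e_i&=\Delta_i-b_i^T\wh\alpha, &
 \wh r_i&=b_i^T\wh M^{-1}\Lambda\wh\alpha,\qquad
 \wh\phi_i=\wh q_{+,i}\wh e_i-\wh q_i\wh r_i .
\end{aligned}
\end{equation}
The one-step estimator and its estimated covariance are
\begin{equation}\label{eq:est}
 \wh\beta_+=\beta_f+C_B^T(\wh\alpha+\wh M^{-1}\Lambda\wh\alpha)
 =\beta_f+n^{-1}\sum_iR_i\wh q_{+,i}\Delta_i,\qquad
 \wh V=n^{-2}\sum_iR_i\wh\phi_i\wh\phi_i^T .
\end{equation}
In Shirota's notation, $n\wh M$ is $\mathbf T$ and $\wh\phi_i/n$ is the inclusion
derivative $\wh\psi_i$. For $F\in\mathbb R^{m\times p}$ of rank $m$ and
$0<\alpha_0<1$, the Wald region is
\[
 \mathcal C_F=\{\beta:(\wh\beta_+-\beta)^TF^T(F\wh VF^T)^{-1}F(\wh\beta_+-\beta)
 \le\chi^2_{m,1-\alpha_0}\}.
\]
It is taken to be empty if $\wh M$ or $F\wh VF^T$ is singular.

\section{Conditional validity and the recovery theorem}
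The theorem asserts nominal conditional coverage and bounds two auxiliary
quantities. We define these quantities, state the original conditions and the
result, and outline the proof. The complete proof is in the Supplement below.

\subsection{Population displacement and remainder}
Replacing $\wh\lambda$ by $\lambda$ throughout \eqref{eq:fit} defines
$M,\alpha,q_i,q_{+,i},e_i,r_i$ and $\phi_i$. The displacement $G$ and the remainder
$\mathcal R$ are
\begin{equation}\label{eq:GR}
 G=N^{-1}\sum_i(\lambda_iq_{+,i}-\ell_i)\Delta_i,\qquad
 \mathcal R=\wh\beta_+-\beta_U-G-n^{-1}\sum_i(R_i-\pi_i)\phi_i .
\end{equation}
By \eqref{eq:est}, the sample version of $G$ is the estimation error itself:
$\wh G=\wh\beta_+-\beta_U$.

\subsection{Spectral-basis conditions and statement}\label{sec:conditions}
\paragraph{Basis and candidates.}
Let $\{\varphi_h\}$ be a basis of $\mathbb R^N$, orthonormal for
$\ip\cdot\cdot$, with $\norm{\varphi_h}_\infty\le C$. Each mode has an integer
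degree $|h|\ge0$, and the constant vector is a mode of degree zero. For a fixed
$d_0\ge1$, at most $C(1+l)^{d_0-1}$ modes have degree $l$. Let $H_k$ be the span of
the modes of degree at most $k=k(N)$, and let $Q$ be the orthogonal projector onto
$H_k^\perp$. The eigenvalues of $J$ stay in a compact subset of $(0,\infty)$.

There are at most $J_0$ candidates, indexed by $\nu$, with $J_0$ fixed. The
columns of each dictionary are basis modes. They include all modes of degree at
most $k$, and these carry no penalty. Each candidate is of one of two types.
In the first, $\Lambda$ is diagonal with entries $\rho(|h|/k)^{2b}$ for $|h|>k$,
where $0<\rho_-\le\rho\le\rho_+$ and $b\ge b_->d_0/2$. In the second, $\Lambda=0$
and all included modes have degree at most $Ck$.

\paragraph{Target weights and field.}
For a fixed $s_*>d_0/2$, the target weights $g_j=(\ell_{ij}/\lambda_i)_{i=1}^N$
satisfy
\begin{equation}\label{eq:sobolev}
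 \max_{j\le p}\sum_h(1+|h|^2)^{s_*}\ip{g_j}{\varphi_h}^2\le C .
\end{equation}
On a possibly enlarged probability space, $\Delta=\mu+v+\zeta$, where $\mu$ is
nonrandom and $v,\zeta$ are centred and may be dependent. For a fixed $t>d_0/2$,
some $h_k\in H_k$ has $\norm{\mu-h_k}_N\le Ck^{-t}$ and
$\norm{\mu-h_k}_\infty\le Ck^{d_0/2-t}$. For a fixed $a>d_0$, the covariance
matrices of $v$ and $\zeta$ satisfy
\begin{equation}\tag{G}\label{eq:G}
 \norm{Q\Sigma_vQ}_\op\le CNk^{-a},\qquad
 N^{-1}\tr(Q\Sigma_vQ)\le Ck^{d_0-a},\qquad
 \norm{\Sigma_\zeta}_\op\le C .
\end{equation}
The matrix
$V_0=n^{-2}\sum_i\pi_i(1-\pi_i)\ell_i\ell_i^T\zeta_i^2/\lambda_i^2$ satisfies
\begin{equation}\tag{ND}\label{eq:ND}
 \forall\eta>0\ \exists c_\eta>0:\quad
 \liminf_{N\to\infty}P_\xi\{\lambda_{\min}(nV_0)\ge c_\eta\}\ge1-\eta .
\end{equation}
Finally, either $\norm\Delta_\infty\le C$ almost surely or, for a fixed $\delta>0$,
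\begin{equation}\tag{T}\label{eq:T}
 \max_\nu N^{-1}\sum_i\bigl(|e_{\nu i}|^{2+\delta}+|r_{\nu i}|^{2+\delta}\bigr)=O_p(1).
\end{equation}

\begin{theorem}[Recovery; \citealp{shirota}]\label{th:main}
Assume the conditions of this subsection and
\begin{equation}\label{eq:rates}
 k\to\infty,\qquad k^{2d_0}/n\to0,\qquad
 nk^{-(a+2s_*)}+nk^{-2(s_*+t)}\to0,\qquad n/N\to0 .
\end{equation}
Let $F$ be fixed with full row rank, and let $\wh\nu$ be any measurable choice of
candidate, which may depend on the labels used for fitting. Then
\begin{enumerate}
\item[(i)] $P_p\{\beta_U\in\mathcal C_{F,\wh\nu}\}\to1-\alpha_0$ in
$P_\xi$-probability;
\item[(ii)] $\max_\nu\E\norm{G_\nu}^2\le Ck^{-2s_*}(k^{-2t}+k^{-a}+N^{-1})$;
\item[(iii)] $\max_\nu\norm{\mathcal R_\nu}=O_p(k^{d_0}/n)$.
\end{enumerate}
\end{theorem}

\subsection{Proof outline}
Throughout the proof we write
\[
 z=Q\Delta,\qquad \eps=\wh\lambda-\lambda,\qquad \kappa=k^{d_0},\qquad
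 \tau^2=k^{-2t}+k^{-a}+N^{-1}.
\]
Since $2s_*$, $2t$ and $a$ all exceed $d_0$, the rates \eqref{eq:rates} give
\begin{equation}\label{eq:four}
 \sqrt n\,k^{-s_*}\tau\to0,\qquad \sqrt\kappa\,k^{-s_*}\to0,\qquad
 \sqrt\kappa\,\tau\to0,\qquad \kappa/\sqrt n\to0 .
\end{equation}

\paragraph{1. Compare the fitted weights with the target weights.}
In a norm that controls the maximum norm up to a factor $C\sqrt\kappa$, the fitted
weights are within $O_p(k^{-s_*}+\sqrt{\kappa/n})$ of $g_j$
(Sections~\ref{s:norm}--\ref{s:weights}).

\paragraph{2. Condition on the labelled set.}
Given $R$, the weight error is a fixed direction, to which \eqref{eq:G} applies.
With $\phi_i^\circ=\ell_iz_i/\lambda_i$, Section~\ref{s:linear} obtains
\begin{equation}\label{eq:product}
 \wh\beta_+-\beta_U=n^{-1}\sum_i(R_i-\pi_i)\phi_i^\circ
 +O_p\bigl\{(k^{-s_*}+\sqrt{\kappa/n})(\tau+\sqrt{\kappa/n})\bigr\}.
\end{equation}
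Multiplied by $\sqrt n$, the four terms of this product are the four quantities in
\eqref{eq:four}. The same bounds allow $\phi_i^\circ$ to replace $\wh\phi_i$ in
$\wh V$.

\paragraph{3. Condition on the population.}
Given $\Delta$, the vectors $\phi_i^\circ$ are fixed, and they do not depend on the
candidate. One central limit theorem therefore gives (i) for every selector
(Section~\ref{s:coverage}). Assertions (ii) and (iii) follow from the first step
(Section~\ref{s:gap}).

\subsection{Why candidate-specific limits are unnecessary}
The original proof applies \eqref{eq:G} to the nonrandom defect
$\lambda_iq_{+,i}-\ell_i$. It reaches that defect by expanding around the
population fit, which gives each candidate its own influence vector $\phi_\nu$ and
covariance $V_\nu$. Applying \eqref{eq:G} to the fitted weights removes the need
for these objects in the limit theory. Table~\ref{tab:compare} lists the steps
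that change.

\begin{table}[htbp]\centering\small
\caption{The two routes to conditional coverage. Section numbers on the left
refer to the supplement of \citet{shirota}.}\label{tab:compare}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.52\linewidth}
                >{\raggedright\arraybackslash}p{0.40\linewidth}}\toprule
Original proof & Present proof\\\midrule
Exact expansion, three remainder products and a separate displacement bound
(S2--S4) & The product bound \eqref{eq:product}\\[3pt]
Effective dimension, leverage and an effective-penalty identity for uniform weight
bounds (S3, S4.2, S5) & One norm and its embedding in the maximum norm\\[3pt]
Normality and covariance consistency, proved under each tail assumption (S3)
& One Lyapunov condition on $z$\\[3pt]
Merging of the $\phi_\nu$, localization of each $V_\nu$, and comparison with a
reference candidate (S3.2, S4.3, S5) & A leading term that is the same for all
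candidates\\
\bottomrule\end{tabular}
\end{table}

\section{Discussion and scope}
The proof uses somewhat less than the theorem assumes. It does not use the uniform
bound on $\mu-h_k$, and it needs \eqref{eq:T} only for the residual $e$ of one
candidate. A candidate enters only through the inclusion
$H_k\subseteq B\ker\Lambda$ and the inequality \eqref{eq:coercive} below. Any
nonrandom dictionary and penalty with these two properties is therefore allowed,
whether or not the penalty is diagonal.

Our subject is the recovery theorem. Shirota's longer analysis also describes
coverage when the displacement persists, and verifies the conditions for specific
spatial models; we do not revisit those results. The independence of $R$ and
$\Delta$ is part of his model and is essential to our argument, which does not
extend to outcome-dependent acquisition.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
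\renewcommand{\theHsection}{S\arabic{section}}
\section*{Supplement: proof of Theorem~\ref{th:main}}
The numbers of candidates and coefficients are bounded, so error bounds can be
proved for one candidate and one coefficient $j$ at a time. Without a unit
subscript, $\ell,q,q_+,\phi$ and their hatted versions denote the vectors in
$\mathbb R^N$ of $j$th coordinates, and $g=g_j=\ell/\lambda$.

\section{A scaled norm and second moments}\label{s:norm}
Put $\sigma=\min(s_*,b_-)>d_0/2$ and $\omega_h=\max\{1,(|h|/k)^{2\sigma}\}$. Define
a norm and its dual by
\[
 \norm u_\omega^2=\sum_h\omega_h\ip u{\varphi_h}^2,\qquad
 \norm u_*^2=\sum_h\omega_h^{-1}\ip u{\varphi_h}^2 .
\]
Then $\norm u_*\le\norm u_N\le\norm u_\omega$ and
$|\ip uw|\le\norm u_\omega\norm w_*$. Counting modes by degree gives
\[
 \dim H_k\le\sum_h\omega_h^{-1}
 \le Ck^{d_0}+Ck^{2\sigma}\sum_{l>k}l^{d_0-1-2\sigma}\le C\kappa .
\]
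We also have
\begin{equation}\label{eq:embed}
 \norm u_\infty\le C\sqrt\kappa\,\norm u_\omega,\qquad
 \norm g_\infty\le C,\qquad \norm{Qg}_\omega\le Ck^{-s_*}.
\end{equation}
The first two bounds follow from $\norm u_\infty\le C\sum_h|\ip u{\varphi_h}|$ and
Cauchy--Schwarz, with weights $\omega_h$ and with the weights of
\eqref{eq:sobolev}, respectively. The third follows from \eqref{eq:sobolev},
because $\omega_h\le(|h|/k)^{2s_*}$ for $|h|>k$.

\begin{lemma}[Field and sampling moments]\label{lem:moments}
For every nonrandom $u\in\mathbb R^N$,
\begin{equation}\label{eq:two}
 \E\ip u{\lambda z}^2\le C\tau^2\norm u_N^2,\qquad
 \E\norm{\eps u}_*^2\le C(\kappa/n)\norm u_N^2 .
\end{equation}
Moreover, $\E\norm z_N^2\le C$, and each of $\norm{z-\zeta}_N$,
$\norm{\lambda z}_*$ and
$\theta=\sup\{\norm{\eps u}_*:\norm u_\omega\le1\}$ is $o_p(1)$.
\end{lemma}
\begin{proof}
Write $z=Q\mu+Qv+Q\zeta$, where $\norm{Q\mu}_N\le Ck^{-t}$. By \eqref{eq:G},
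\[
 \E\ip{\lambda u}z^2\le3\norm{\lambda u}_N^2
 \bigl(\norm{Q\mu}_N^2+N^{-1}\norm{Q\Sigma_vQ}_\op
       +N^{-1}\norm{\Sigma_\zeta}_\op\bigr)\le C\tau^2\norm u_N^2 .
\]
Taking $u=\varphi_h$ and summing against $\omega_h^{-1}$ gives
$\E\norm{\lambda z}_*^2\le C\kappa\tau^2\to0$. Since
$z-\zeta=Q\mu+Qv-(I-Q)\zeta$, condition \eqref{eq:G} also gives
\[
 \E\norm{z-\zeta}_N^2\le C(k^{-2t}+k^{d_0-a}+\kappa/N)=C\kappa\tau^2\to0 .
\]
As $\E\norm\zeta_N^2\le C$, it follows that $\E\norm z_N^2\le C$.

The $\eps_i=(N/n)(R_i-\pi_i)$ are independent and centred, with variances at most
$\lambda_+N/n$. The modes are bounded, so
$\E\ip{\eps u}{\varphi_h}^2\le C\norm u_N^2/n$. Summing against $\omega_h^{-1}$
proves the second bound in \eqref{eq:two}. Finally, expanding $u$ in the basis and
using Cauchy--Schwarz gives
$\theta^2\le\sum_h\omega_h^{-1}\norm{\eps\varphi_h}_*^2$. Hence
$\E\theta^2\le C\kappa^2/n\to0$.
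\end{proof}

Because $R$ and $\Delta$ are independent, the first bound in \eqref{eq:two} holds
conditionally on $R$ when $u$ is a function of $R$. Likewise, the second holds
conditionally on $\Delta$ when $u$ is a function of $\Delta$. In particular,
$\norm{\eps z}_*=O_p(\sqrt{\kappa/n})$.

\section{Fitted weights and target weights}\label{s:weights}
Let $\cK=N^{-1}BM^{-1}B^T$, $\cS=\cK D_\lambda$ and $\cE=I-\cS$. Direct
multiplication gives $\cE B=BM^{-1}\Lambda$. Hence $\cE\cK$ is symmetric, $\cE$
vanishes on $H_k$, and the definitions become
\begin{equation}\label{eq:ops}
 q=\cK\ell,\qquad q_+=(I+\cE)q,\qquad e=\cE z,\qquad r=\cE\cS z .
\end{equation}
By symmetry of $(I+\cE)\cK$, every $u$ satisfies
$\ip{q_+}{\lambda u}=\ip\ell{(I+\cE)\cS u}=\ip\ell{u-\cE^2u}$. Applying this to
$u=\Delta$ and to $u=z$, we obtain
\begin{equation}\label{eq:error}
 G_j=-\ip\ell{\cE^2z}=\ip{\lambda q_+-\ell}z .
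\end{equation}
This algebra needs only that $M$ be invertible. Define $\wh\cK,\wh\cS,\wh\cE$ with
$\wh\lambda$ in place of $\lambda$. When $\wh M$ is invertible, \eqref{eq:ops} and
\eqref{eq:error} then hold with hats, with $\ell$ and $z$ unchanged. From
$\wh M-M=N^{-1}B^TD_\eps B$ we also get
\begin{equation}\label{eq:resolvent}
 \cK-\wh\cK=\wh\cK D_\eps\cK,\qquad
 \cE-\wh\cE=\wh\cK D_\eps-(\cK-\wh\cK)D_\lambda=\wh\cK D_\eps\cE .
\end{equation}

\begin{lemma}[Stability and weight approximation]\label{lem:weights}
There is a constant $c>0$ such that, on the event $\{\theta\le c\}$, the matrix
$\wh M$ is invertible and, for all $u\in\mathbb R^N$,
\begin{equation}\label{eq:stable}
 \norm{\wh\cK u}_\omega\le C\norm u_*,\qquad
 \norm{\wh\lambda u}_*\le C\norm u_\omega,\qquad
 \norm{\wh\cE u}_\omega\le C\norm u_\omega .
\end{equation}
The same three bounds always hold without hats. Furthermore,
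\begin{equation}\label{eq:weights}
 \norm{q-g}_\omega+\norm{q_+-g}_\omega\le Ck^{-s_*},\qquad
 \norm{\wh q-q}_\omega+\norm{\wh q_+-q_+}_\omega=O_p(\sqrt{\kappa/n}).
\end{equation}
\end{lemma}
\begin{proof}
For both types of candidate, every included mode has
$\omega_h\le C(1+\Lambda_{hh})$. So, for some $c>0$ and all $\gamma\in\mathbb R^K$,
\begin{equation}\label{eq:coercive}
 \gamma^TM\gamma\ge\lambda_-\norm\gamma^2+\gamma^T\Lambda\gamma
 \ge2c\norm{B\gamma}_\omega^2 .
\end{equation}
Also
$|\gamma^T(\wh M-M)\gamma|=|\ip{B\gamma}{\eps B\gamma}|\le\theta\norm{B\gamma}_\omega^2$.
On $\{\theta\le c\}$ we thus have $\gamma^T\wh M\gamma\ge c\norm{B\gamma}_\omega^2$,
and $\wh M$ is invertible. The choice $\gamma=\wh M^{-1}B^Tu/N$ gives
\[
 c\norm{\wh\cK u}_\omega^2\le\ip{\wh\cK u}u\le\norm{\wh\cK u}_\omega\norm u_* ,
\]
which is the first bound in \eqref{eq:stable}. The second holds with constant
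$\lambda_++c$. The third follows from $\wh\cE u=u-\wh\cK(\wh\lambda u)$. The same
argument with $\eps=0$ proves the bounds without hats.

Since $q=\cS g$, we have $q-g=-\cE Qg$ and $q_+-g=-\cE^2Qg$. The first part of
\eqref{eq:weights} now follows from \eqref{eq:embed}. By \eqref{eq:ops} and
\eqref{eq:resolvent},
\[
 \wh q-q=-\wh\cK(\eps q),\qquad
 \wh q_+-q_+=(I+\wh\cE)(\wh q-q)-\wh\cK\{\eps(q_+-q)\}.
\]
The vectors $q$ and $q_+$ are nonrandom and bounded in $\norm\cdot_N$. The second
part therefore follows from \eqref{eq:stable}, \eqref{eq:two} and $\theta=o_p(1)$.
\end{proof}

The event $\{\theta\le c\}$ depends only on $R$ and has probability tending to one.
All bounds on fitted quantities below are made on this event.

\section{A linear approximation common to all candidates}\label{s:linear}
Recall that $\phi_i^\circ=\ell_iz_i/\lambda_i$. Its $j$th coordinates form the
vector $gz$.

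\begin{lemma}[Estimator and feasible covariance]\label{lem:linear}
For every candidate,
\[
 \sqrt n(\wh\beta_+-\beta_U)=n^{-1/2}\sum_i(R_i-\pi_i)\phi_i^\circ+o_p(1),\qquad
 n\wh V=n^{-1}\sum_iR_i\phi_i^\circ\phi_i^{\circ T}+o_p(1).
\]
\end{lemma}
\begin{proof}
Put $u=\wh q_+-g$. This vector is a function of $R$ alone, and
$\norm u_\omega=O_p(k^{-s_*}+\sqrt{\kappa/n})$ by \eqref{eq:weights}. Since
$\wh\lambda\wh q_+-\ell=\eps g+\lambda u+\eps u$, the hatted form of
\eqref{eq:error} reads
\[
 \wh\beta_{+,j}-\beta_{U,j}=\ip\eps{gz}+\ip u{\lambda z}+\ip u{\eps z}.
\]
Conditionally on $R$, the second term has mean square at most
$C\tau^2\norm u_\omega^2$, by \eqref{eq:two}. The third has absolute value at most
$\norm u_\omega\norm{\eps z}_*$, and $\norm{\eps z}_*=O_p(\sqrt{\kappa/n})$. This
proves \eqref{eq:product}, and \eqref{eq:four} gives the first assertion.

For the second, use the sample seminorm
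$\norm w_S^2=n^{-1}\sum_iR_iw_i^2=\ip w{\wh\lambda w}$. By \eqref{eq:stable},
$\norm w_S\le C\norm w_\omega$ for all $w$. Also
$\E\norm z_S^2\le\lambda_+\E\norm z_N^2\le C$. By \eqref{eq:embed},
\eqref{eq:weights} and \eqref{eq:four},
\[
 \norm{\wh q-g}_\infty+\norm{\wh q_+-g}_\infty
 =O_p(\sqrt\kappa\,k^{-s_*}+\kappa/\sqrt n)=o_p(1).
\]
By \eqref{eq:stable} and Lemma~\ref{lem:moments},
\[
 \norm{\wh\cS z}_\omega+\norm{\wh\cE\wh\cS z}_\omega
 \le C(\norm{\lambda z}_*+\norm{\eps z}_*)=o_p(1).
\]
Now the hatted form of \eqref{eq:ops} gives
\[
 \wh\phi-gz=(\wh q_+-g)z-\wh q_+\,(\wh\cS z)-\wh q\,(\wh\cE\wh\cS z).
\]
Since $g$ is bounded, each term on the right is $o_p(1)$ in $\norm\cdot_S$, while
$\norm{gz}_S=O_p(1)$. This holds for every $j$, so Cauchy--Schwarz applied to each
entry of $n\wh V$ proves the second assertion.
\end{proof}

\section{Conditional coverage}\label{s:coverage}
We prove (i) using two classical results.
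\begin{itemize}
\item \emph{Lyapunov's theorem.} Suppose that, for each $N$, the $X_{Ni}$ are
independent centred vectors in $\mathbb R^m$, that
$\sum_i\E X_{Ni}X_{Ni}^T\to I_m$, and that
$\sum_i\E\norm{X_{Ni}}^{2+\delta}\to0$ for some $\delta>0$. Then $\sum_iX_{Ni}$
converges in law to $N(0,I_m)$.
\item \emph{The inequality of \citet{vbe}.} For independent centred real $X_i$ and
$1\le s\le2$, $\E|\sum_iX_i|^s\le2\sum_i\E|X_i|^s$.
\end{itemize}

\paragraph{One tail condition.}
Under \eqref{eq:T} we may assume $\delta\le2$, by Jensen's inequality. In the
bounded case put $\delta=2$. In both cases $z=w+u$, where
$N^{-1}\sum_i|w_i|^{2+\delta}=O_p(1)$ and $\norm u_\omega=O_p(1)$. For bounded
$\Delta$, take $w=\Delta$ and $u=-(I-Q)\Delta\in H_k$, so that
$\norm u_\omega=\norm u_N\le C$. Under \eqref{eq:T}, take $w=e$ and $u=\cS z$ for
any one candidate, so that $\norm u_\omega\le C\norm{\lambda z}_*$. By
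\eqref{eq:embed},
$N^{-1}\sum_i|u_i|^{2+\delta}\le\norm u_\infty^\delta\norm u_N^2=O_p(\kappa^{\delta/2})$.
Therefore
\begin{equation}\label{eq:lyap}
 n^{-\delta/2}N^{-1}\sum_i|z_i|^{2+\delta}=O_p\{(\kappa/n)^{\delta/2}\}=o_p(1).
\end{equation}

\paragraph{Standardization.}
Let
$W=n^{-1}\sum_i\pi_i\phi_i^\circ\phi_i^{\circ T}=N^{-1}\sum_i\ell_i\ell_i^Tz_i^2/\lambda_i$.
Replacing $z$ by $\zeta$ in this sum gives a matrix that dominates $nV_0$. The
$\ell_i$ are bounded by \eqref{eq:embed}, so
\[
 \lambda_{\min}(W)\ge\lambda_{\min}(nV_0)-C\norm{z-\zeta}_N\norm{z+\zeta}_N
 =\lambda_{\min}(nV_0)-o_p(1).
\]
By \eqref{eq:ND}, $W$ is invertible with probability tending to one, and
$(FWF^T)^{-1/2}=O_p(1)$. On that event define the $\mathcal U_N$-measurable vectors
$y_i=n^{-1/2}(FWF^T)^{-1/2}F\phi_i^\circ$. By construction and by \eqref{eq:lyap},
\begin{equation}\label{eq:array}
 \sum_i\pi_iy_iy_i^T=I_m,\qquad L_N:=\sum_i\pi_i\norm{y_i}^{2+\delta}=o_p(1).
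\end{equation}

\paragraph{Sampling limits.}
Put $Z=\sum_i(R_i-\pi_i)y_i$. Its conditional covariance lies between
$(1-\lambda_+n/N)I_m$ and $I_m$, and $\E|R_i-\pi_i|^s\le2\pi_i$ for $s\ge1$. Choose
constants $\eta_N\to0$ such that, with probability tending to one, $W$ is
invertible and $L_N\le\eta_N$. Lyapunov's theorem applies to $Z$ along every
sequence of such populations, and hence uniformly over them. Thus, for every $x$,
\begin{equation}\label{eq:clt}
 P_p\{\norm Z^2\le x\}\to\Pr\{\chi_m^2\le x\}\quad\text{in $P_\xi$-probability}.
\end{equation}
By the von Bahr--Esseen inequality, each entry of $\sum_i(R_i-\pi_i)y_iy_i^T$ has
conditional absolute moment of order $1+\delta/2$ at most $4L_N$. With
\eqref{eq:array}, this gives $\sum_iR_iy_iy_i^T=I_m+o_p(1)$.

\paragraph{Selection and conclusion.}
Let $\mathcal T_\nu$ be the Wald statistic of candidate $\nu$ at $\beta_U$, with
$\mathcal T_\nu=\infty$ when the region is empty. By Lemma~\ref{lem:linear},
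\[
 \mathcal T_\nu=\{Z+o_p(1)\}^T\{I_m+o_p(1)\}^{-1}\{Z+o_p(1)\}=\norm Z^2+o_p(1).
\]
Fix $\eta>0$ and put $d_N=P_p\{\max_\nu|\mathcal T_\nu-\norm Z^2|>\eta\}$. There are
at most $J_0$ candidates, so $\E d_N\to0$. With $x=\chi^2_{m,1-\alpha_0}$, every
selector satisfies
\[
 P_p\{\norm Z^2\le x-\eta\}-d_N\le P_p\{\beta_U\in\mathcal C_{F,\wh\nu}\}
 \le P_p\{\norm Z^2\le x+\eta\}+d_N .
\]
Apply \eqref{eq:clt} and let $\eta\downarrow0$. This proves (i).

\section{Displacement and remainder bounds}\label{s:gap}
By \eqref{eq:error}, $G_j=\ip{q_+-g}{\lambda z}$. Hence \eqref{eq:two} and
\eqref{eq:weights} give $\E G_j^2\le Ck^{-2s_*}\tau^2$, which proves (ii).

For (iii), equation \eqref{eq:resolvent} gives
\[
 \cE^2-\wh\cE^2=(\cE-\wh\cE)\cE+\wh\cE(\cE-\wh\cE)
 =\wh\cK D_\eps\cE^2+\wh\cE\wh\cK D_\eps\cE .
\]
The matrices $\wh\cK$ and $\wh\cE\wh\cK$ are symmetric and map $\ell$ to $\wh q$ and
$\wh q_+-\wh q$, respectively. Also $\cE z=e$ and $\cE^2z=e-r$. So, by
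\eqref{eq:error},
\[
 \wh G_j-G_j=\ip{\wh q}{\eps(e-r)}+\ip{\wh q_+-\wh q}{\eps e}
 =\ip\eps{\wh q_+e-\wh qr}.
\]
Subtracting the linear term $\ip\eps{q_+e-qr}$ of \eqref{eq:GR} leaves
\[
 \mathcal R_j=\ip{\wh q_+-q_+}{\eps e}-\ip{\wh q-q}{\eps r},
\]
a regrouped form of Shirota's remainder. The vectors $e=z-\cS z$ and $r=\cE\cS z$
are functions of $\Delta$. By \eqref{eq:stable} without hats,
$\norm e_N+\norm r_N\le C\norm z_N$. Thus \eqref{eq:two} gives
$\norm{\eps e}_*+\norm{\eps r}_*=O_p(\sqrt{\kappa/n})$. Together with
\eqref{eq:weights}, this yields $\mathcal R_j=O_p(\kappa/n)$, which proves (iii)
and completes the proof of Theorem~\ref{th:main}.\qed

\end{document}
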